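\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}

\begin{document}

\title{Superbosonization for permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the superbosonization formula from the orthogonal, unitary and symplectic groups to the permutation group $S_N$ and its wreath products with compact volume-preserving groups. The entries of the supermatrix are replaced by all invariant one-site sums of bounded degree in the commuting variables, and the power of the superdeterminant by the exponential of an entropy. The integration domain is constructed explicitly. For an even number $p\geqslant2$ of Grassmann variables per site, and under regularity and decay conditions on the integrand, the formula is exact for every $N$ as an iterated integral. It applies to random matrix ensembles without rotation invariance.
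\end{abstract}
Pacs: 02.10.Yn, 02.50.-r, 05.40.-a

\section{Introduction}

The subject of this paper is superbosonization without rotation invariance. The superbosonization formula was named in \cite{EST} and proved by Sommers \cite{S} and by Littelmann, Sommers and Zirnbauer \cite{LSZ}. It turns an integral over $N$ supervectors into an integral over one supermatrix. The integrand must be invariant under the orthogonal, unitary or symplectic group, and $N$ must be at least the number $q$ of commuting components. Later work has dealt with $N<q$ \cite{BEKYZ,KSG}, with the relation to the generalized Hubbard-Stratonovich transformation \cite{KSG}, and with Riesz distributions \cite{AS}. All of it concerns a full classical symmetry, whose basic invariants are quadratic. I prove a formula, with an explicit domain, for which the only symmetry needed is that of permuting the $N$ supervectors. I know of no earlier formula of this kind for the permutation group.

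Permutations are the symmetry that remains after averaging over Wigner matrices, sparse matrices or random Laplacians. The invariants are now sums over the sites of monomials of every degree, which is why the theory of Mirlin and Fyodorov \cite{MF,Evnin} has a function as its order parameter. These sums are usually decoupled by a Hubbard-Stratonovich transformation. That has been done rigorously for products of characteristic polynomials \cite{Shch,Af}, but it relies on an integrand which is Gaussian in the invariants. For diluted spin glasses one instead changes variables and takes the exponential of an entropy as the Jacobian, to leading order in $N$ \cite{Mon}.

I show that in the presence of Grassmann variables the entropy, together with its Hessian, gives the exact Jacobian. For ordinary variables the same expression is the saddle-point density of Daniels \cite{Daniels}, which in general is only asymptotic. The question when such approximations are exact was studied in \cite{EKP,KO}. My tools, the Morse lemma and the identification of an integral by integration by parts, are standard. What makes them sufficient is the grading by Grassmann degree. The results are identities at finite $N$; I do not carry out any large-$N$ analysis.

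\section{Superbosonization formula}

Each of $N\geqslant1$ sites carries a supervector $\psi_i=(\phi_i,\zeta_i)$, with $\phi_i\in\R^q$ and $p$ Grassmann variables $\zeta_i$. Throughout, $p\geqslant2$ is even. (For odd $p$ a transposition of sites reverses the sign of the Berezin form, so invariant functions integrate to zero when $N\geqslant2$.) I write $D\psi=d\phi\,d\zeta$, with $\int d\zeta$ equal to one on the ordered product of the $p$ variables, and $D\Psi=\prod_iD\psi_i$. The integral to be transformed is
\begin{equation}\label{I}
I=\int D\Psi\;F(Q(\Psi)),\qquad Q_a(\Psi)=\sum_{i=1}^N e_a(\psi_i).
\end{equation}
Here $(e_a)$ is a finite list of one-site functions. Each $e_a$ is homogeneous of some degree $k_a$ in $\zeta$, with measurable functions of $\phi$ as coefficients. The members of degree zero are $e_0=1$ and real functions $u=(u_1,\dots,u_r)$. Thus $Q_0=N$ is fixed. The other invariants are written $Q=(B,W,T)$, according to whether $k_a=0$, $0<k_a<p$ or $k_a=p$.

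Fix $c\in\R^r$ such that $\e^{c\cdot u}$ times any product of coefficients of the $e_a$ is integrable. I call the list \emph{self-dual} if the matrix
\begin{equation}
K_{ab}(s)=\int D\psi\;\e^{s\cdot u}\,e_ae_b
\end{equation}
is invertible for almost every $s\in c+i\R^r$. Since $K_{ab}=0$ unless $k_a+k_b=p$, there are then equally many members of degree $k$ and of degree $p-k$. We shall see that the natural lists of invariants are self-dual.

Introduce sources $g_a$ of the same parity as $e_a$, and put $\rho_g=\exp\sum g_ae_a$ and $Z(g)=\int D\psi\,\rho_g$. The entropy and the measure are defined by
\begin{gather}
Q_a=\int D\psi\;e_a\rho_g,\qquad
{\cal S}(Q)=Z-\sum_a g_aQ_a=\int D\psi\,(\rho_g-\rho_g\ln\rho_g),\label{Leg}\\
d\mu(Q)=\frac{DQ}{(2\pi)^{n/2}\sqrt{\Sdet Z''}},\qquad
Z''_{ab}=\int D\psi\;e_ae_b\,\rho_g .\label{mu}
\end{gather}
The first equation, which includes $Q_0=N$, is to be solved for $g$. The measure $DQ=dB\,DW\,dT$ is flat, $n$ is the number of even $e_a$, and $\Sdet$ has the even block in the numerator. The superbosonization formula is
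\begin{equation}\label{main}
I=\frac{N!}{p}\int_{\cal D}d\mu(Q)\;\e^{{\cal S}(Q)}\,F(Q).
\end{equation}
The formula of \cite{S} has the same shape. If the list consists of $1$ and the quadratic monomials, then $\rho_g$ is Gaussian, $\e^{\cal S}$ is proportional to $(\Sdet Q)^{N/2}$, and $d\mu$ is the invariant measure on supermatrices.

I now describe the domain ${\cal D}$. Take $s$ with $K(s)$ invertible. Among the members with $0<k_a<p$ let $m$ be even and $m'$ odd, and let $K_{\rm e}$ and $K_{\rm o}$ be the corresponding blocks of $K(s)$. With sources $h_a$ for these members only, and left derivatives, put
\begin{equation}\label{YP}
Y_s(h)=\int D\psi\;\e^{s\cdot u+\sum h_ae_a},\qquad
w_a=\frac{\partial Y_s}{\partial h_a},\qquad
P_s=\sum_a h_aw_a-Y_s .
\end{equation}
The map $h\mapsto w$ has a polynomial inverse, so $P_s$ is a polynomial in $w$. Let $v$ denote the even components of $w$, and $P^0(v)$ the value of $P_s$ when the odd components vanish. Define
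\begin{equation}\label{Morse}
H(v)=2\int_0^1(1-t)\,(P^0)''(tv)\,dt,\qquad x(v)=\bigl(K_{\rm e}H(v)\bigr)^{1/2}v .
\end{equation}
The root is a terminating binomial series, and $v\mapsto x$ also has a polynomial inverse. These facts are proved in Section 3. Choose a matrix $C$ with $CC^T=K_{\rm e}$, piecewise smoothly in $s$, and let
\[
\Gamma_s=\{v:\ x(v)=Cy,\ y\in\R^m\},
\]
oriented by $y$. The domain ${\cal D}$ is parametrized by
\begin{equation}\label{D}
B\in\R^r,\qquad W_a=\lambda^{k_a}w_a,\qquad T_a=\lambda^p\,t_a(s),\qquad t_a(s)=K_{0a}(s).
\end{equation}
Here $s$ runs over $c+i\R^r$, $v$ over $\Gamma_s$, the odd $w_a$ over Grassmann variables, and $\lambda$ once around a circle centred at $0$. The radius may depend on $s$ and $v$, so $(W,T)$ can be kept in any polydisc about $0$. The domain does not depend on $N$. On ${\cal D}$ the branch of ${\cal S}$ is the one whose sources of degree zero are $(p\ln\lambda,s)$.

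I call $F$ \emph{admissible} if it is a power series $F=\sum_jF_j(B)f_j(W,T)$ in monomials $f_j$, which converges on a fixed polydisc for every $B$, and if each $\e^{-c\cdot B}F_j(B)$ is a Schwartz function on $\R^r$.

\medskip\noindent
{\bf Theorem 1.} {\it Let the list be self-dual and $F$ admissible, and keep $(W,T)$ inside the polydisc of convergence. Then (\ref{main}) holds for every $N\geqslant1$, with the integrations done in the order $\lambda,w,B,s$. In these parameters it reads
\begin{equation}\label{par}
I=N!\int\frac{ds}{(2\pi i)^r}\int dB\;\e^{-s\cdot B}\int_{\Gamma_s}\frac{Dw}{J_s}\;\e^{-P_s(w)}\oint\frac{d\lambda}{2\pi i\,\lambda^{Np+1}}\;F(B,W,T),
\end{equation}
where $J_s=(2\pi)^{m/2}\det C/\Pf K_{\rm o}$. This fixes the sign of the root in (\ref{mu}).}
\medskip

Next I turn to the symmetry groups. Let a compact group $G$ act on one site, orthogonally on $\phi$ and linearly with determinant one on $\zeta$. The wreath product $G\wr S_N$ permutes the sites and acts on each of them independently by $G$. Trivial $G$ gives $S_N$. The choices $G=O_1$, $U_1$, $USp_2$ give the subgroups of monomial matrices in $O_N$, $U_N$, $USp_{2N}$. In the last two cases $q$ counts real components and $p$ counts the conjugate Grassmann variables as well.

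For even $d\geqslant2$, let ${\cal L}(G,d)$ be a basis of the $G$-invariant polynomials in $\psi$ of degree at most $d$ in $\phi$. Take it homogeneous in $\phi$ and in $\zeta$, with real members $1,u_1,\dots,u_r$ in Grassmann degree zero. Choose any $c$ with $c\cdot u\leqslant{\rm const}-\varepsilon|\phi|^2$ for some $\varepsilon>0$.

\medskip\noindent
{\bf Theorem 2.} {\it (a) The list ${\cal L}(G,d)$ is self-dual, so Theorem 1 applies to it.

(b) Every polynomial invariant of $G\wr S_N$ of degree at most $d$ in the commuting variables is a polynomial in $Q(\Psi)$. If $d$ is large enough, depending on $N$ and the action of $G$, every smooth invariant function of compact support equals $F(Q(\Psi))$ for an admissible $F$.

(c) If $q\geqslant1$ and $N>dr$, the $s$-integral may be done before the $B$-integral, and $B$ may be restricted to the convex hull of $Nu(\R^q)$. In this order the Schwartz condition can be dropped. It suffices that the $F_j$ are Borel functions and that $F_j(B(\Psi))$ times any polynomial is integrable over $\R^{Nq}$.}
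\medskip

For fixed $d$ the number of variables in (\ref{main}) is independent of $N$. Consider a random matrix whose law is invariant under simultaneous permutations of rows and columns, and whose entries have all moments. The average of a product of $p/2$ characteristic polynomials is an invariant Grassmann integral, so it is given by (\ref{main}) with $q=0$ and $2^p-1$ variables. No independence of the entries is needed. If the matrix is also Hermitian and Gaussian, as for a Laplacian with Gaussian weights, then ratios of characteristic polynomials at non-real arguments are covered too. Their integrand is the exponential of an invariant quartic polynomial and has Gaussian decay, so (c) applies with $d=4$ and $N>4r$. For ratios in a general Wigner or sparse ensemble I do not obtain a value of $d$ independent of $N$.

The weight can often be simplified. The proof will show that on ${\cal D}$
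\begin{equation}\label{Hess}
\Sdet Z''=\Sdet\bigl(\lambda^pK(s)\bigr).
\end{equation}
For trivial $G$, the matrix $K$ is the tensor product of a Gram matrix in $\phi$ with the Berezin pairing. There are as many even as odd monomials in $\zeta$, so (\ref{Hess}) equals $\pm1$. For the group $S_N$ the measure $d\mu$ is therefore flat.

For $q=0$ and any $G$, collect the $Q_a$ into the $G$-invariant function $\rho(\theta)$ of $p$ auxiliary Grassmann variables defined by $\int d\theta\,e_a\rho=Q_a$. Invariants form an algebra, so (\ref{Leg}) says $\rho_g=\rho$. Take the product of all $p$ variables as the member of top degree. Then $T=\rho(0)=\lambda^p$, and
\begin{equation}\label{Boltz}
\begin{gathered}
I={\cal N}\int_{\cal D}\frac{D\rho}{T^{\kappa/2}}\;\exp\Bigl(-\int d\theta\,\rho\ln\rho\Bigr)F(\rho),\\
{\cal N}=\frac{N!\,\e^N}{p\,(2\pi)^{n/2}\sqrt{\Sdet K}}\,,\qquad D\rho=DW\,dT .
\end{gathered}
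\end{equation}
Here $\kappa$ is the number of even minus the number of odd members. It equals $0$, $2^{p-1}$ and $\binom{p}{p/2}$ for trivial $G$, $O_1$ and $U_1$.

As an example take $G=O_1$ and $p=4$. The variables are $T$ and the skew-symmetric matrix $A=\zeta^T\zeta$, and the weight in (\ref{Boltz}) is $T^{-N-4}\exp(-\Pf A/T)$. The cycle $\Gamma$ can be taken as $w_{34}=\bar w_{12}$, $w_{24}=-\bar w_{13}$, $w_{23}=\bar w_{14}$, on which $A$ is a multiple of a unitary matrix. Integrating the weight over the ray $T\in\R_+\Pf A$ gives $(N+2)!\,(\Pf A)^{-N-3}$, the weight found in \cite{S}.

For trivial $G$, $d=2$ and any $q$, put $\hat\phi_i=(1,\phi_i)$ and $R(\theta)=\sum_i\hat\phi_i\hat\phi_i^T\,\delta(\theta-\zeta_i)$. Now $\rho_g$ is Gaussian in $\phi$, with mass $R_{00}$ and a covariance of determinant $\det R/R_{00}^{q+1}$. Hence, with the logarithm continued from real $s$ and positive $\lambda$,
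\begin{equation}
{\cal S}=N+\frac{Nq}{2}\ln(2\pi\e)+\frac12\int d\theta\;R_{00}\ln\frac{\det R}{R_{00}^{\,q+3}}\,.
\end{equation}

There is also a version which keeps the positive matrices and the superdeterminant of \cite{S}. Let $\rho$, ${\cal D}$ and ${\cal N}$ be as in (\ref{Boltz}) for $G=O_1$, so that $\rho$ collects the sums of all even monomials in $\zeta_i$. Let $\Phi$ be the $N\times q$ matrix with rows $\phi_i$. Let $V$ be the $N\times l$ matrix, $l=2^{p-1}$, whose $i$-th row lists all odd monomials in $\zeta_i$. Consider
\[
\widehat Q=\begin{pmatrix}A&\sigma^T\\ \sigma&B\end{pmatrix},\qquad A=V^TV,\quad\sigma=\Phi^TV,\quad B=\Phi^T\Phi .
\]
The block $A$ is a linear function of $\rho$. An entry vanishes if the degrees of its two monomials add up to more than $p$. If they add up to $p$, it is $\pm T$ for complementary monomials and zero otherwise. So the monomials can be ordered to give $\Pf A=T^{l/2}$.

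\medskip\noindent
{\bf Theorem 3.} {\it Let $N\geqslant q\geqslant1$. Let $F(\rho,\sigma,B)$ be a polynomial in $\sigma$ and a power series in $\rho$, convergent on a fixed polydisc containing ${\cal D}$. Suppose that its coefficients are bounded Borel functions of $B\geqslant0$ which decay faster than any power. Then, with the $\lambda$-integral done first,
\begin{multline}\label{hyb}
\int D\Psi\,F={\cal N}{\cal N}_B\int_{B>0}DB\int D\sigma\int_{\cal D}D\rho\;(\Sdet\widehat Q)^M\\
\times T^{\,l(N+l-2)/2}\exp\Bigl(-\int d\theta\,\rho\ln\rho\Bigr)F(\rho,\sigma,B),
\end{multline}
where $M=(N+l-q-1)/2$ and ${\cal N}_B=\pi^{Nq/2}\,2^{-lq/2}/\gamma_q\bigl((N+l)/2\bigr)$.}
\medskip

Here $(\Sdet\widehat Q)^M=T^{-lM}\det(B-\sigma A^{-1}\sigma^T)^M$, $DB=\prod_{j\leqslant k}dB_{jk}$, and $D\sigma$ is ordered row by row. The function $\gamma_q(a)=\int_{B>0}DB\,\e^{-\Tr B}\det B^{a-(q+1)/2}$ is the multivariate Gamma function. For $p=2$ the two extra factors in the second line cancel, and (\ref{hyb}) is the orthogonal formula of \cite{S}. For larger $p$ the supermatrix of \cite{S} is a submatrix of $\widehat Q$, and $F$ may also depend on all the higher invariants in $\rho$ and $\sigma$.

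\section{Proof}

I begin with the commuting invariants. On both sides of (\ref{par}) only the finitely many monomials $f_j$ of Grassmann degree $Np$ contribute, where $Q_a$ has degree $k_a$. On the left they are selected by the Berezin integral, on the right by the $\lambda$-integral, whatever the radius. So we may assume $F=F_1(B)f(W,T)$ with one such monomial $f$. The transform $\widehat F_1(s)=\int dB\,\e^{-s\cdot B}F_1(B)$ is a Schwartz function on $c+i\R^r$. Fourier inversion and Fubini's theorem give
\begin{equation}\label{Four}
I=\int\frac{ds}{(2\pi i)^r}\,\widehat F_1(s)\,E_f(s),\qquad
E_f(s)=\int D\Psi\;\e^{s\cdot B(\Psi)}f\bigl(W(\Psi),T(\Psi)\bigr),
\end{equation}
and $E_f$ is bounded.

To compute $E_f$, add sources $h$ for $W$ and $\tau$ for $T$. A member of degree $p$ annihilates every member of positive degree, so
\[
\int D\Psi\;\e^{s\cdot B+\sum h_aW_a+\tau\cdot T}=\bigl(Y_s(h)+\tau\cdot t(s)\bigr)^N .
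\]
Give the source of $e_a$ the \emph{weight} $k_a$. The bracket is then a polynomial homogeneous of weight $p$, and $f(\partial_h,\partial_\tau)$ lowers weights by $Np$. At zero sources this operator therefore annihilates every power of the bracket except the $N$-th. We may replace that power by $N!$ times the exponential, and obtain
\begin{equation}\label{Ef}
E_f(s)=N!\;L\bigl(f(\,\cdot\,,t(s))\bigr),\qquad L(\varphi)=\varphi(\partial_h)\,\e^{Y_s(h)}\big|_{h=0}.
\end{equation}

The main step concerns the nilpotent invariants. Fix $s$ with $K(s)$ invertible and drop it from the notation. I claim that for every polynomial $\varphi$
\begin{equation}\label{key}
L(\varphi)=\frac1J\int_\Gamma Dw\;\e^{-P(w)}\varphi(w).
\end{equation}

First I check the facts used to define $\Gamma$. The polynomial $w_a(h)$ has weight $p-k_a$. It equals $\sum_bh_bK_{ba}$ plus a polynomial in sources of smaller weight. By induction on the weight we can solve for $h$, and $h_a(w)$ is a polynomial of weight $k_a$ when $w_a$ is given the weight $p-k_a$. Thus $P(w)$ is homogeneous of weight $p$. It has no constant or linear term, and its quadratic part is $\frac12\sum w_a(K^{-1})_{ab}w_b$. Varying (\ref{YP}) gives $\delta P=\sum h_a\,\delta w_a$, so the right derivative of $P$ with respect to $w_a$ is $h_a(w)$.

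Taylor's formula gives $P^0=\frac12v^TH(v)v$ with $H(0)=K_{\rm e}^{-1}$. Write $K_{\rm e}H=1+\nu$. The entry $\nu_{ab}$ vanishes at $v=0$, and it is homogeneous with weight equal to that of $v_a$ minus that of $v_b$. It is therefore zero unless this difference is positive. Hence $\nu$ is nilpotent, and $x_a-v_a$ involves only variables of smaller weight than $v_a$. So $v\mapsto x$ has a polynomial inverse and Jacobian one. Since $H$ is symmetric, $\nu^TK_{\rm e}^{-1}=K_{\rm e}^{-1}\nu$, and consequently
\[
x^TK_{\rm e}^{-1}x=v^TK_{\rm e}^{-1}(1+\nu)v=2P^0(v).
\]
On $\Gamma$ we have $P^0=|y|^2/2$, and $v$ is a polynomial in $y$. The integral in (\ref{key}) thus converges absolutely, and integration by parts produces no boundary terms.

Next I prove (\ref{key}) for $\varphi=1$. Every term of $P-P^0$ has weight $p$ and contains at least two odd variables. By the symmetry $k\leftrightarrow p-k$, the product of all $m'$ odd variables has weight $pm'/2$. It can occur in $(P-P^0)^j$ only if $2j\leqslant m'$ and $jp\geqslant pm'/2$. Hence $j=m'/2$. Its coefficient then has weight zero, so it is independent of $v$, and only the quadratic part of $P$ contributes to it. This gives
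\[
\int_\Gamma Dw\;\e^{-P}=\Pf(-K_{\rm o}^{-1})\int_\Gamma dv\;\e^{-P^0}=\frac{(2\pi)^{m/2}\det C}{\Pf K_{\rm o}}=J .
\]
On the other side, $L(1)=\e^{Y(0)}=1$.

For general $\varphi$, I show that both sides of (\ref{key}) are linear functionals $\Lambda$ which satisfy
\begin{equation}\label{Ward}
\Lambda\bigl(\varphi\,h_a(w)\bigr)=\Lambda(\varphi_{,a}),
\end{equation}
where $\varphi_{,a}$ is the right derivative with respect to $w_a$. For the integral this follows from $(\varphi\,\e^{-P})_{,a}=(\varphi_{,a}-\varphi h_a)\,\e^{-P}$.

For $L$, consider a monomial $w_{b_1}\cdots w_{b_j}$ of weight less than $p$. Any two of its factors $w_b,w_{b'}$ satisfy $(p-k_b)+(p-k_{b'})<p$, that is $k_b+k_{b'}>p$. Since $Y$ has weight $p$, this forces $\partial_b\partial_{b'}Y=0$. Therefore
\[
\partial_{b_1}\cdots\partial_{b_j}\,\e^Y=(\partial_{b_1}Y)\cdots(\partial_{b_j}Y)\,\e^Y .
\]
The polynomial $h_a(w)$ has weight $k_a<p$, so the operator $h_a(\partial_h)$ acts on $\e^Y$ as multiplication by $h_a(w(h))=h_a$. It follows that
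\[
L\bigl(\varphi\,h_a(w)\bigr)=\varphi(\partial_h)\bigl(h_a\e^Y\bigr)\big|_{h=0}=\varphi_{,a}(\partial_h)\,\e^Y\big|_{h=0},
\]
which is (\ref{Ward}).

The $h_a(w)$ generate the polynomial algebra. Thus every homogeneous $\varphi$ of positive weight is a sum $\sum_a\varphi^a\,h_a(w)$ with homogeneous $\varphi^a$. By (\ref{Ward}), $\Lambda(\varphi)=\sum_a\Lambda(\varphi^a{}_{,a})$, and the weight has dropped by $k_a+(p-k_a)=p$. So $\Lambda$ is determined by $\Lambda(1)$. This proves (\ref{key}). Equations (\ref{Four}), (\ref{Ef}) and (\ref{key}) together give (\ref{par}).

It remains to identify (\ref{par}) with (\ref{main}). Denote the sources of degree zero by $(g_0,s)$ with $g_0=p\ln\lambda$, the intermediate ones by $\lambda^{-k_a}h_a$, and those of degree $p$ by $\tau$. By homogeneity,
\[
Z=Y_s(h)+\lambda^p\,\tau\cdot t(s).
\]
Consider the first equation of (\ref{Leg}) at the point (\ref{D}). Its components of degree $p$ hold identically. The intermediate ones say $h=h(w)$. Those of degree zero are linear in $\tau$ with matrix $\lambda^pK_*$, where $K_*$ is the invertible block of $K$ which pairs the degrees $0$ and $p$. So there is exactly one solution. The terms with $\tau$ cancel in ${\cal S}$, and
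\begin{equation}\label{Spar}
{\cal S}=-Np\ln\lambda-s\cdot B-P_s(w).
\end{equation}

The entry $Z''_{ab}$ vanishes for $k_a+k_b>p$ and equals $\lambda^pK_{ab}$ for $k_a+k_b=p$. Hence $(\lambda^pK)^{-1}Z''$ is triangular with unit diagonal. This proves (\ref{Hess}), or explicitly
\[
\Sdet Z''=(-1)^{r+1}\det(\lambda^pK_*)^2\;\lambda^{p(m-m')}\,\det K_{\rm e}/\det K_{\rm o}.
\]
In (\ref{D}), $T$ depends only on $(g_0,s)$, with Jacobian $\det(\lambda^pK_*)$. The even and the odd components of $W$ both have mean degree $p/2$. Thus
\[
DQ=\det(\lambda^pK_*)\,\lambda^{p(m-m')/2}\,dg_0\,ds\,dB\,Dw .
\]
As $n=2(r+1)+m$, we find, with the appropriate sign of the root,
\[
d\mu=p\;\frac{d\lambda}{2\pi i\lambda}\;\frac{ds}{(2\pi i)^r}\;dB\;\frac{Dw}{J_s}\,.
\]
Together with (\ref{Spar}) this proves Theorem 1.

Now I come to the groups. Let $s$ be real and $\e^{s\cdot u}$ rapidly decreasing. On all polynomials of degree at most $d$ in $\phi$, the form $\int D\psi\,\e^{s\cdot u}f_1f_2$ is nondegenerate, being the tensor product of a positive Gram matrix with the Berezin pairing. It is also $G$-invariant. An invariant $f_1$ pairs nontrivially with some $f_2$, and hence with the $G$-average of $f_2$. So $\Delta(s)=\det K(s)\ne0$. This settles (a) for $q=0$.

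For $q\geqslant1$ define $\omega$ by $\omega\cdot u=-|\phi|^d$. The function $\Delta$ is holomorphic wherever the part of degree $d$ of ${\rm Re}\,s\cdot u$ is negative definite. Therefore $\xi\mapsto\Delta(c+\omega+i\xi)$ is real-analytic on $\R^r$. It is nonzero at $\xi=0$, and so for almost all $\xi$. For such $\xi$, the function $z\mapsto\Delta(c+i\xi+z\omega)$ is bounded and continuous on ${\rm Re}\,z\geqslant0$, holomorphic inside, and not identically zero. By the theorem of F. and M. Riesz, such a function is nonzero almost everywhere on the imaginary axis. Fubini's theorem now shows that $\Delta\ne0$ almost everywhere on $c+i\R^r$, which is (a).

The polynomial invariants of $G\wr S_N$ are spanned by the sums of $f_1(\psi_{i_1})\cdots f_j(\psi_{i_j})$ over distinct sites, with homogeneous $G$-invariant $f_1,\dots,f_j$. Such a sum differs from the product of the $j$ one-site sums by sums of the same type and total degree with fewer factors. Induction on $j$ gives the first part of (b).

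For the second part I use two theorems on compact linear groups. Every smooth invariant is a smooth function of a finite set of generators of the polynomial invariants \cite{Schwarz}. The smooth equivariant maps into a finite-dimensional representation are generated, over the smooth invariants, by finitely many polynomial ones \cite{Poenaru}. An invariant superfunction is an equivariant map from $\R^{Nq}$ to the Grassmann algebra. For large $d$ it therefore equals $F(Q(\Psi))$, with $F$ smooth in $B$ and polynomial in $(W,T)$. If its support is compact, multiply $F$ by a smooth cutoff in $B$ which equals one on the image of the support. The result is admissible, and (b) follows.

For (c) I use the following form of van der Corput's lemma \cite[Proposition 2.1]{SW}. Let $\chi$ be a real polynomial of degree at most $d$, and $\|\chi\|$ the sum of the moduli of its nonconstant coefficients. For a convex subset $U$ of the unit ball and a $C^1$ function $\alpha$ on the ball,
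\[
\Bigl|\int_U\e^{i\chi}\alpha\,d\phi\Bigr|\leqslant{\rm const}\,\|\chi\|^{-1/d}\sup(|\alpha|+|\nabla\alpha|).
\]
Tile $\R^q$ by small cubes. Translating a cube to the origin changes $\|\chi\|$ by a factor at most polynomial in the distance. So for a Schwartz function $\alpha$ the estimates can be summed, and $\int\e^{i\xi\cdot u}\alpha\,d\phi=O((1+|\xi|)^{-1/d})$.

Now $E_f(c+i\xi)$ is a finite sum of products of $N$ such integrals, and is thus integrable when $N>dr$. It is the Laplace transform of the image of the measure $D\Phi\int D\zeta\,f$ under $\Phi\mapsto B$. By Fourier inversion this image has the density $\int ds\,(2\pi i)^{-r}\e^{-s\cdot B}E_f(s)$, and it is carried by the convex hull of $Nu(\R^q)$. Integrating $F_1$ against it and inserting (\ref{Ef}) and (\ref{key}) proves (c).

Last I prove Theorem 3. Treat $A$ for the moment as an arbitrary invertible skew-symmetric $l\times l$ matrix, and put
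\[
X=\sigma A^{-1}\sigma^T,\qquad {\cal K}(A,\sigma,B)=(\Pf A)^q\det(B-X)^M .
\]
I claim that ${\cal K}$ is a polynomial in $A$, and that
\begin{equation}\label{attach}
\int D\Phi\;F_1(\Phi^T\Phi)f(\Phi^TV)={\cal N}_B\int_{B>0}DB\int D\sigma\;{\cal K}(V^TV,\sigma,B)\,F_1(B)f(\sigma)
\end{equation}
for every polynomial $f$ and every bounded, rapidly decaying Borel function $F_1$.

For a positive $q\times q$ matrix $\Sigma$, let $\langle f\rangle$ be the fermionic Wick sum with contractions $\langle\sigma_{j\alpha}\sigma_{k\beta}\rangle=(\Sigma^{-1})_{jk}A_{\alpha\beta}$. The Gaussian Berezin integral is
\begin{equation}\label{Wick}
(\Pf A)^q\int D\sigma\;\e^{-\Tr\Sigma X/2}f(\sigma)=(\det\Sigma)^{l/2}\langle f\rangle .
\end{equation}
The left side is a polynomial in $\Sigma$, and the right side is a polynomial in $A$. Comparing coefficients in $\Sigma$, for all $f$, shows that $(\Pf A)^q$ times any polynomial in $X$ is polynomial in $A$. Since $X$ is nilpotent, this applies to ${\cal K}$.

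With $\eta=B^{-1/2}\sigma$ we have $\det(B-X)^M=\det B^M\det(1-\eta A^{-1}\eta^T)^M$. In the last factor, the coefficient of a monomial in $\sigma$ is a linear combination of products of $l$ minors of $B^{-1/2}$, one for each column of $\sigma$. Each minor is, up to sign, $\det B^{-1/2}$ times a minor of $B^{1/2}$. The coefficients of $\det(B-X)^M$ are therefore bounded by $\det B^{{\rm Re}M-l/2}$ times a function of polynomial growth.

Regard $M$ as a free parameter and put $a=M+(q+1)/2$. For large $M$, integration by parts gives
\[
\int_{B>0}DB\,\det(B-X)^M\,\e^{-\Tr\Sigma B/2}=\gamma_q(a)\det(\Sigma/2)^{-a}\,\e^{-\Tr\Sigma X/2}.
\]
By the bound just obtained, this continues analytically to ${\rm Re}\,M>l/2-1$. That range contains our value of $M$, because $N\geqslant q$, and there $a=(N+l)/2$.

Combining this with (\ref{Wick}), the right side of (\ref{attach}) for $F_1=\e^{-\Tr\Sigma B/2}$ is $(2\pi)^{Nq/2}(\det\Sigma)^{-N/2}\langle f\rangle$, evaluated at $A=V^TV$. Wick's theorem for $\Phi$ gives the same value for the left side. Both sides integrate $F_1$ against Grassmann-valued measures of polynomial growth on $B\geqslant0$. Their Laplace transforms agree, so the measures agree, and (\ref{attach}) holds.

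Since ${\cal K}$ is polynomial in $A$, only terms of $F$ of Grassmann degree at most $Np$ in $\rho$ contribute to either side of (\ref{hyb}). We may thus take $F$ polynomial in $\rho$. By (\ref{attach}) the $\Phi$-integral leaves a polynomial in $\rho(\zeta)$, to which (\ref{Boltz}) applies with $\kappa=l$. After the $\lambda$-integration all remaining integrals converge absolutely and can be interchanged. Finally,
\[
T^{-l/2}\,{\cal K}=T^{\,l(N+l-2)/2}\,(\Sdet\widehat Q)^M ,
\]
which gives (\ref{hyb}) and proves Theorem 3.

\end{document}
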